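\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp approximate additive decomposition of norms on $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real normed planes are isometric to subspaces of $L_1$, but three-dimensional normed spaces need not be. We show that every three-dimensional real normed space embeds linearly into $L_1$ with distortion at most $3/2$. The constant is sharp, and $\ell_\infty^3$ is, up to isometry, the only space that requires it. The embedding is given by a probability measure on the unit ball that maximizes the mean absolute determinant. As applications, we find the best constants in: (i) the comparison of expected norms of random vectors in $\R^3$ through their one-dimensional projections; (ii) the approximation of origin-symmetric convex bodies in $\R^3$ by zonoids; (iii) the approximation of the Oja median of a planar sample by a sample point.
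\end{abstract}

\maketitle

\section{Main result and discussion}

Consider a finite-dimensional real normed space $(V,\|\cdot\|)$. Following Pinelis \cite{pinelis}, we say that a seminorm $n$ on $V$ has an \emph{additive decomposition} if
\begin{equation*}
	n(x)=\int_{V^*}|\ell(x)|\,\mu(\dd\ell),\qquad x\in V,
\end{equation*}
for some nonnegative Borel measure $\mu$ on the dual space. Let $\kappa(V)$ be the infimum of the numbers $K\ge1$ for which some such seminorm satisfies
\begin{equation}\label{eq:kappa}
	\tfrac1K\,\|x\|\le n(x)\le\|x\|,\qquad x\in V.
\end{equation}
In other words, $\kappa(V)$ is the least distortion of a linear embedding of $V$ into $L_1$. If $\dim V\le2$, then the norm itself has an additive decomposition \cite{lind}, and \cite{pinelis} gives a formula for it. As is recalled in \cite{pinelis}, this fails in dimension three. Here we determine exactly how badly it can fail in that dimension.

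Some notation is needed first. For a finite nonnegative Borel measure $\nu$ on $\R^3$ with compact support, put
\begin{equation*}
	N_\nu(x):=\iint|\det(y,z,x)|\,\nu(\dd y)\,\nu(\dd z),\qquad \Delta(\nu):=\int N_\nu\,\dd\nu.
\end{equation*}
By its definition, $N_\nu$ is a seminorm with an additive decomposition. We shall use the following simple facts.
\begin{itemize}
\item[(a)] If $\supp\nu$ spans $\R^3$, then $N_\nu$ is a norm. Otherwise $N_\nu=0$ on $\supp\nu$.
\item[(b)] Let $h$ be a continuous real function without zeros on $\supp\nu$. Then $N_\nu$ is unchanged if the mass at each point $y$ is multiplied by $|h(y)|$ and moved to $y/h(y)$.
\item[(c)] If $\nu_k\to\nu$ weakly and the supports lie in one compact set, then $N_{\nu_k}\to N_\nu$ uniformly on bounded sets, and $\Delta(\nu_k)\to\Delta(\nu)$.
\end{itemize}
By (c), $\Delta$ attains its maximum over the probability measures on any given nonempty compact set.

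\begin{theorem}\label{th}
Let $V$ be $\R^3$ with an arbitrary norm $\|\cdot\|$, and let $B$ be its closed unit ball. Let $\nu$ maximize $\Delta$ among the probability measures on $B$. Then
\begin{equation}\label{eq:main}
	\frac23\,\|x\|\le\frac1{\Delta(\nu)}\iint|\det(y,z,x)|\,\nu(\dd y)\,\nu(\dd z)\le\|x\|\quad\text{for all }x\in\R^3.
\end{equation}
In particular, $\kappa(V)\le3/2$. Moreover, $\kappa(V)=3/2$ if and only if $B$ is a parallelepiped, that is, if and only if $V$ is isometric to $\ell_\infty^3$.
\end{theorem}

If $B$ is a polytope, then by convexity one may take $\nu$ on its vertices. For the $\ell_1$ norm, the uniform distribution on the standard basis $e_1,e_2,e_3$ is a maximizer, and the middle term in \eqref{eq:main} equals $\|x\|_1$. For the $\ell_\infty$ norm, the uniform distribution on
\begin{equation}\label{eq:v}
	v_1=(1,1,1),\quad v_2=(1,-1,-1),\quad v_3=(-1,1,-1),\quad v_4=(-1,-1,1)
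\end{equation}
is a maximizer, and the middle term equals $\frac16\sum_{i<j}(|x_i+x_j|+|x_i-x_j|)$.

The substance of Theorem~\ref{th} is in the next lemma, which does not involve the given norm.

\begin{lemma}\label{lem:key}
Let $\nu$ be a finite measure whose support is compact, spans $\R^3$, and does not contain $0$. Let $\ell$ be a linear functional with $|\ell|\le N_\nu$ on $\supp\nu$. Then
\begin{equation}\label{eq:key}
	|\ell(x)|\le\tfrac32\,N_\nu(x)\quad\text{for all }x\in\R^3.
\end{equation}
If equality holds for some $x\ne0$, then $|\ell|=N_\nu$ everywhere on $\supp\nu$.
\end{lemma}

We first treat the case in which the support is finite and $|\ell|=N_\nu$ on it. This is a problem in the plane $\{\ell=1\}$. For $p,q\in\R^2$ write $p\wedge q:=\det(p,q)$, and let $|A|$ denote the area of a set $A\subset\R^2$.

\begin{lemma}\label{lem:plane}
Let $p_1,\dots,p_k\in\R^2$ be distinct and not collinear, let $w_1,\dots,w_k>0$, and put
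\begin{equation*}
	U(q):=\sum_{i,j=1}^k w_iw_j\,|(p_i-q)\wedge(p_j-q)|.
\end{equation*}
If $U(p_1)=\dots=U(p_k)=\La$, then $U(q)\ge\frac23\La$ for all $q\in\R^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
We may assume that $\sum w_i=1$ and $\sum w_ip_i=0$. Then $0$ is an interior point of the convex hull $C$ of the points $p_i$. Fix $q$ with $U(q)<\La$. Since $U$ is continuous, we may also assume that $q\ne0$.

\emph{Step 1: the position of the points.}
Each function $r\mapsto(p_i-r)\wedge(p_j-r)$ is affine. Hence $U$ is convex, and $U\le\La$ on $C$. If $p_i$ were interior to $C$, it would lie strictly between $q$ and a point of $C$, which would give $U(p_i)<\La$. So all the $p_i$ lie on $\partial C$, and we number them counterclockwise.

None of the above affine functions changes sign on a segment joining two consecutive points. So $U$ is affine on each such segment, and therefore $U=\La$ on $\partial C$. On the other hand, $U(tq)<\La$ for $0<t\le1$. It follows that $q$ is interior to $C$.

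\emph{Step 2: an auxiliary polygon.}
Let $p\colon\R\to\R^2$ be the $1$-periodic step function that takes the values $p_1,\dots,p_k$ on consecutive intervals of lengths $w_1,\dots,w_k$. Let $P=(P_1,P_2)$ be its primitive with $\int_0^1P=0$. The function $P$ is $1$-periodic too. Over one period the direction of $p$ makes one counterclockwise turn, in steps smaller than $\pi$. So $P$ runs once counterclockwise around a convex polygon $A$, and
\begin{equation}\label{eq:area}
	\int_0^1P\wedge p=2|A|.
\end{equation}

Fix $s$ and let $T:=\{(u,v)\colon s<u<v<s+1\}$. By \eqref{eq:area} and integration by parts,
\begin{align*}
	\iint_T p(u)\wedge p(v)\,\dd u\,\dd v&=\int_s^{s+1}\big(P(v)-P(s)\big)\wedge p(v)\,\dd v=2|A|,\\
	\iint_T\big(p(v)-p(u)\big)\,\dd u\,\dd v&=\int_s^{s+1}(2v-2s-1)\,p(v)\,\dd v=2P(s).
\end{align*}
For $(u,v)\in T$, the points $p(s),p(u),p(v)$ are in counterclockwise order on $\partial C$. Therefore
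\begin{equation*}
	\La=U(p(s))=2\iint_T\big(p(u)-p(s)\big)\wedge\big(p(v)-p(s)\big)\,\dd u\,\dd v=4|A|+4\,P(s)\wedge p(s).
\end{equation*}
Thus $P\wedge p$ is constant, and \eqref{eq:area} gives
\begin{equation}\label{eq:const}
	P\wedge p\equiv2|A|,\qquad\La=12|A|.
\end{equation}

This has two consequences. First, the centroid of $A$ is the origin:
\begin{equation}\label{eq:centroid}
	\iint_A z\,\dd z=\frac13\int_0^1(P\wedge p)\,P=0.
\end{equation}
Second, $A$ lies to the left of each of its edges, so $z\wedge p_i\le2|A|$ for all $z\in A$ and all $i$. As $(1+\varepsilon)q\in C$ for some $\varepsilon>0$, we get $z\wedge q<2|A|$ for all $z\in A$.

Rotate the plane so that $q=(0,2c|A|)$ with $c>0$. Let $[a,b]$ be the projection of $A$ onto the first axis. The last inequality then says that
\begin{equation*}
	\tau(t):=1-ct>0\quad\text{for }t\in[a,b].
\end{equation*}

\emph{Step 3: an isoperimetric estimate.}
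Consider the origin-symmetric polygon
\begin{equation*}
	L:=\Big\{\sum_j\theta_jw_j(p_j-q)\colon|\theta_j|\le1\text{ for all }j\Big\}.
\end{equation*}
The formula for the area of a sum of segments gives $|L|=2U(q)>0$. Also,
\begin{equation}\label{eq:Umax}
	U(q)=\int_0^1\max_{y\in L}\;y\wedge\big(p(u)-q\big)\,\dd u.
\end{equation}
Write $L=\{(y_1,y_2)\colon|y_1|\le H,\ g_-(y_1)\le y_2\le g_+(y_1)\}$. The chord length $m:=g_+-g_-$ is even and concave on $[-H,H]$.

Define
\begin{equation*}
	\la:=\frac{H\big(\tau(a)^2+\tau(b)^2\big)}{\int_a^b\tau^2},\qquad
	\xi(t):=\frac\beta{\tau(t)^2}-\frac\la{3c}\,\tau(t),
\end{equation*}
where $\beta$ is chosen so that $\xi(b)=H$. Then $\beta>0$, so $\xi$ is strictly increasing on $[a,b]$. Moreover,
\begin{equation}\label{eq:ode}
	(\tau^2\xi)'=\la\tau^2.
\end{equation}
Integrating this over $[a,b]$ shows that $\xi(a)=-H$.

Let $0<\eta\le H$ and $[a',b']:=\xi^{-1}([-\eta,\eta])$. By \eqref{eq:ode} and the convexity of $\tau^2$,
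\begin{equation*}
	\eta\big(\tau(a')^2+\tau(b')^2\big)=\la\int_{a'}^{b'}\tau^2\le\la\,(b'-a')\,\frac{\tau(a')^2+\tau(b')^2}2,
\end{equation*}
so that $b'-a'\ge2\eta/\la$. The superlevel sets of $m$ are intervals centered at $0$. Integrating over the levels, we obtain
\begin{equation}\label{eq:m}
	\int_a^b m(\xi(t))\,\dd t\ge\frac1\la\int_{-H}^Hm=\frac{2U(q)}\la.
\end{equation}

We now bound the maximum in \eqref{eq:Umax} from below by using the point $y(u)\in L$ with
\begin{equation*}
	y_1(u):=\xi(P_1(u)),\qquad
	y_2(u):=\begin{cases}g_-(y_1(u))&\text{if }P_1'(u)\ge0,\\ g_+(y_1(u))&\text{if }P_1'(u)<0.\end{cases}
\end{equation*}
By \eqref{eq:const}, the second coordinate of $q$ equals $c\,P\wedge P'$. Hence
\begin{equation}\label{eq:two}
	U(q)\ge\int_0^1\xi(P_1)\,\big(P_2'-c\,P\wedge P'\big)\,\dd u+\int_0^1(-y_2P_1')\,\dd u.
\end{equation}
In one period, $P_1$ goes once from $a$ to $b$ and once back. So the second integral in \eqref{eq:two} is the left side of \eqref{eq:m}. By Green's formula, \eqref{eq:ode} and \eqref{eq:centroid}, the first integral equals
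\begin{align*}
	\oint_{\partial A}\Big(c\,\xi(z_1)z_2\,\dd z_1+\tau(z_1)\xi(z_1)\,\dd z_2\Big)
	&=\iint_A(\tau\xi'-2c\xi)(z_1)\,\dd z\\
	&=\la\iint_A(1-cz_1)\,\dd z=\la|A|.
\end{align*}
Consequently,
\begin{equation*}
	U(q)\ge\la|A|+\frac{2U(q)}\la\ge2\sqrt{2|A|\,U(q)}.
\end{equation*}
Thus $U(q)\ge8|A|=\frac23\La$, by \eqref{eq:const}.
\end{proof}

The general case will be reduced to this one by spreading the measure in the direction of $x$. Write the points of $\R^3$ as $(s,v)$ with $s\in\R$ and $v\in\R^2$. Let $\nu$ be a finite, compactly supported measure on the cylinder $\R\times S^1$, where $S^1$ is the unit circle. Its \emph{marginal} is its image under the map $(s,v)\mapsto v$. Note that $N_\nu(e_1)$ depends only on the marginal.

For $\La>0$, call $\nu$ \emph{$\La$-admissible} if it is not concentrated on $\{s=0\}$ and
\begin{equation}\label{eq:adm}
	N_\nu(s,v)\ge\La|s|\quad\text{for all }(s,v)\in\supp\nu.
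\end{equation}
By (a), the support of such a measure spans $\R^3$. Call a point of the support \emph{tight} if equality holds there in \eqref{eq:adm}.

\begin{lemma}\label{lem:spread}
Suppose that $\nu$ is $\La$-admissible and that some point of its support is not tight. Then, for some $\La'>\La$, there is a $\La'$-admissible measure with the same marginal.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $y_0\in\supp\nu$ be a point that is not tight. Choose a compact neighborhood $O$ of $y_0$ in the cylinder and a number $\eta>0$ such that $N_\nu(s,v)>\La|s|$ on $O+[-\eta,\eta]e_1$. Form $\nu'$ from $\nu$ by replacing its restriction to $O$ with the average of the two translates of that restriction by $\pm\eta e_1$. The marginal does not change.

For every linear functional $\phi$,
\begin{equation*}
	\tfrac12\,|\phi(y+\eta e_1)|+\tfrac12\,|\phi(y-\eta e_1)|=\max\big(|\phi(y)|,\eta|\phi(e_1)|\big).
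\end{equation*}
So $\int|\phi|\,\dd\nu'\ge\int|\phi|\,\dd\nu$, with strict inequality if $|\phi(y_0)|<\eta|\phi(e_1)|$. Applying this in each variable of the determinant, we get
\begin{equation*}
	N_{\nu'}(x)\ge\iint|\det(y,z,x)|\,\nu'(\dd y)\,\nu(\dd z)\ge N_\nu(x).
\end{equation*}
The second inequality is strict when $x$ is outside the plane $\Pi_0$ spanned by $e_1$ and $y_0$. Indeed, for such $x$ one has $|\det(y_0,z,x)|<\eta|\det(e_1,z,x)|$ for all $z$ in a neighborhood of $y_0$, and this neighborhood has positive $\nu$-measure.

Thus $\nu'$ is $\La$-admissible, and each of its tight points is a tight point of $\nu$ lying in $\Pi_0$. Take $y_1\in\supp\nu'\setminus\Pi_0$. This point is not tight, so the construction can be repeated with $\nu'$ and $y_1$. It yields a $\La$-admissible measure $\nu''$ whose tight points lie both in $\Pi_0$ and in the plane spanned by $e_1$ and $y_1$. These planes meet in the line $\R e_1$, which misses the cylinder. So $\nu''$ has no tight points. By compactness, it is $\La'$-admissible for some $\La'>\La$.
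\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
It suffices to consider $x$ with $\ell(x)=1$ and $W:=N_\nu(x)<1$. The line $\R x$ then misses $\supp\nu$. After a linear change of variables with determinant $1$, we have $x=e_1$ and $\ell(s,v)=s$. By (b) with $h(s,v)=|v|$, we may assume that $\nu$ is supported on the cylinder. It is then $1$-admissible, and we must show that $W\ge2/3$.

Suppose first that $\supp\nu$ is finite. Let $\La_*\in[1,\infty]$ be the supremum of all $\La$ for which there is a $\La$-admissible measure with the same marginal as $\nu$. Take such measures $\nu_k$, with constants $\La_k\ge1$ tending to $\La_*$. Put $M_k:=\max_{v\in S^1}N_{\nu_k}(0,v)$. On $\supp\nu_k$, the triangle inequality gives
\begin{equation*}
	\La_k|s|\le N_{\nu_k}(s,v)\le W|s|+M_k.
\end{equation*}
In particular, $M_k>0$. For $t>0$, the map $(s,v)\mapsto(ts,v)$ preserves admissibility and the marginal, and it multiplies $M_k$ by $t$. So we may assume that $M_k=1$, and then
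\begin{equation}\label{eq:bound}
	|s|\le\frac1{\La_k-W}\le\frac1{1-W}\quad\text{on }\supp\nu_k.
\end{equation}

Pass to a subsequence converging weakly to a measure $\nu_*$, which again has the same marginal. By (c), $\max_{v\in S^1}N_{\nu_*}(0,v)=1$. Hence $\nu_*$ is not concentrated on $\{s=0\}$, and \eqref{eq:bound} shows that $\La_*<\infty$. Every point of $\supp\nu_*$ is a limit of points of $\supp\nu_k$, so $\nu_*$ is $\La_*$-admissible. By Lemma~\ref{lem:spread} and the definition of $\La_*$,
\begin{equation}\label{eq:tight}
	N_{\nu_*}(s,v)=\La_*|s|\quad\text{on }\supp\nu_*.
\end{equation}

Since $N_{\nu_*}$ is a norm, $s\ne0$ on $\supp\nu_*$. The function $s\mapsto N_{\nu_*}(s,v)$ is Lipschitz with constant $W<\La_*$. So, for each $v$, the equation in \eqref{eq:tight} has at most one positive and one negative solution. As the marginal has finite support, so does $\nu_*$.

Now use (b) with $h(s,v)=s$. It turns $\nu_*$ into a measure $\sum_iw_i\delta_{(1,p_i)}$, where the points $p_i$ are distinct and not collinear. In the notation of Lemma~\ref{lem:plane}, we have $N_{\nu_*}(1,q)=U(q)$ for all $q$, and \eqref{eq:tight} says that $U(p_i)=\La_*$ for all $i$. Therefore
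\begin{equation*}
	W=U(0)\ge\tfrac23\,\La_*\ge\tfrac23.
\end{equation*}
This proves \eqref{eq:key} for measures with finite support.

A general $\nu$ is a weak limit of measures $\sigma_k$ supported on finite subsets of $\supp\nu$. Fix $\varepsilon\in(0,1)$. By (c), $N_{\sigma_k}\ge(1-\varepsilon)N_\nu$ for all large $k$, so the case already proved applies to $\sigma_k$ and $(1-\varepsilon)\ell$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives \eqref{eq:key}.

Finally, suppose that $W=2/3$ and that some point of $\supp\nu$ is not tight. Lemma~\ref{lem:spread} gives a $\La'$-admissible measure with $\La'>1$ and the same marginal. Apply \eqref{eq:key} to that measure and the functional $\La'\ell$. We get $\La'\le\frac32W=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
Clearly $\Delta(\nu)>0$. Put $n:=N_\nu/\Delta(\nu)$. For $x\in B$ and $0<t<1$,
\begin{equation*}
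	\Delta(\nu)\ge\Delta\big((1-t)\nu+t\delta_x\big)=(1-t)^3\Delta(\nu)+3t(1-t)^2N_\nu(x).
\end{equation*}
Comparing the terms of first order in $t$, we get $n(x)\le1$. This is the upper bound in \eqref{eq:main}.

Since $\int n\,\dd\nu=1$, it follows that $n(y)=\|y\|=1$ for all $y\in\supp\nu$. So, for each $\ell\in V^*$ of norm at most $1$, Lemma~\ref{lem:key} applies to the functional $\Delta(\nu)\ell$ and gives $|\ell|\le\frac32n$. Taking the supremum over $\ell$, we obtain the lower bound in \eqref{eq:main}.

Next let $V=\ell_\infty^3$. Hlawka's inequality for the real numbers $\ell(v_2),\ell(v_3),\ell(v_4)$, with the $v_i$ as in \eqref{eq:v}, reads
\begin{equation}\label{eq:hlawka}
	2\sum_{j=1}^3|\ell(e_j)|\le\sum_{i=1}^4|\ell(v_i)|.
\end{equation}
Integrating with respect to $\mu$, we see that \eqref{eq:kappa} implies $6/K\le4$. Thus $\kappa(\ell_\infty^3)=3/2$.

Conversely, suppose that $\kappa(V)=3/2$. Then the set
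\begin{equation*}
	S:=\{x\colon\|x\|=1,\ n(x)=2/3\}
\end{equation*}
is not empty. For each $x\in S$ choose $\ell_x\in V^*$ of norm $1$ with $\ell_x(x)=1$. By the last assertion of Lemma~\ref{lem:key},
\begin{equation}\label{eq:one}
	|\ell_x|=1\quad\text{on }\supp\nu.
\end{equation}

Let $F$ be the linear span of the functionals $\ell_x$. Assume that $\dim F\le2$, and put
\begin{equation*}
	n_1(y):=\max\{|\ell(y)|\colon\ell\in F,\ \|\ell\|\le1\}.
\end{equation*}
This seminorm comes from a norm on a quotient of $V$ of dimension at most $2$. So it has an additive decomposition, by \cite[Theorem~1.1]{pinelis}. Also, $n_1\le\|\cdot\|$, and $n_1=1$ on $S$. On the compact part of the unit sphere where $n_1\le2/3$, the function $n$ is bounded below by a constant greater than $2/3$. Hence, for small $t>0$, we have $(1-t)n+tn_1>2/3$ on the whole unit sphere. This contradicts $\kappa(V)=3/2$.

So three of the $\ell_x$ are linearly independent. Use them as coordinates. Then $B\subset[-1,1]^3$, and by \eqref{eq:one} the support of $\nu$ consists of vertices of this cube. It meets at least three of the four pairs of opposite vertices, because it spans $\R^3$.

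Suppose that it meets exactly three pairs, $\pm y_1,\pm y_2,\pm y_3$. The definition of $N_\nu$ and the equalities $n(y_i)=\|y_i\|=1$ then give
\begin{equation*}
	n\Big(\sum t_iy_i\Big)=\sum|t_i|\ge\Big\|\sum t_iy_i\Big\|\quad\text{for all real }t_1,t_2,t_3.
\end{equation*}
This is impossible, since $S$ is not empty. Therefore $B$ contains all the vertices, and $B=[-1,1]^3$.
\end{proof}

The value $\kappa(\ell_\infty^3)=3/2$ is not new. Schneider \cite{schneider} found the best factor for approximating the cross-polytope of any dimension by zonoids; see also \cite{hlw}. What Theorem~\ref{th} adds is the same bound for all three-dimensional norms, together with the case of equality.

The best earlier general bound that we know of comes from projection constants. If $V^*$ is the range of a projection $Q$ on $\ell_\infty^m$, then $Q^*$ embeds $V$ into $\ell_1^m$ with distortion at most $\|Q\|$. Hence $\kappa(V)$ does not exceed the projection constant of $V^*$. The largest projection constant of a three-dimensional real space is $(1+\sqrt5)/2=1.618\ldots$; see K\"onig and Tomczak-Jaegermann \cite{ktj} and Der\k{e}gowska and Lewandowska \cite{dl}. This value is attained, so a bound on projection constants alone cannot give $3/2$.

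Two ingredients of the proof have classical models. The maximization of $\Delta$ and its first-order condition follow the pattern of the Kiefer--Wolfowitz equivalence theorem \cite{kw}. That theorem corresponds to $\det^2$ in place of $|\det|$, and it leads to an ellipsoid and to John's factor $\sqrt3$. Step~3 in the proof of Lemma~\ref{lem:plane} is modeled on the Knothe--Gromov proof of the isoperimetric inequality \cite{knothe,ms}. At the barycenter $q=0$, its conclusion is the Brunn--Minkowski inequality $|A-A|\ge4|A|$.

\begin{remark}
The same construction is exact in the plane, so \eqref{eq:main} is a direct extension of the two-dimensional theorem. Let $\nu$ maximize $\Delta:=\iint|y\wedge z|\,\nu(\dd y)\,\nu(\dd z)$ among the probability measures on the unit ball of a normed plane, and put $n(x):=\Delta^{-1}\int|y\wedge x|\,\nu(\dd y)$. As above, $n\le\|\cdot\|$, with equality on the lines spanned by the points of $\supp\nu$. On each sector complementary to these lines, $n$ is linear and the norm is convex. Hence $n=\|\cdot\|$.
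\end{remark}

\section{Applications}

The first application transfers one-dimensional inequalities to arbitrary norms on $\R^3$.

\begin{corollary}
Let $X$ and $Y$ be random vectors in a three-dimensional real normed space $V$ such that $\E|\ell(X)|\le\E|\ell(Y)|$ for all $\ell\in V^*$. Then
\begin{equation*}
	\E\|X\|\le\tfrac32\,\E\|Y\|.
\end{equation*}
The factor $3/2$ can be replaced by a smaller one, depending only on $V$, if and only if $V$ is not isometric to $\ell_\infty^3$.
\end{corollary}

Indeed, integrating the hypothesis with respect to $\mu$ gives $\E\|X\|\le\kappa(V)\E\|Y\|$. In $\ell_\infty^3$, let $X$ be uniformly distributed on the three points $\frac32e_j$, and let $Y$ be uniformly distributed on the four points \eqref{eq:v}. The hypothesis is then \eqref{eq:hlawka}, while $\|X\|=3/2$ and $\|Y\|=1$.

The formula for $\E\|X\|$ in terms of the characteristic function, given in \cite{pinelis} for norms with an additive decomposition, extends in the same way. Take any norm on $\R^3$, and let $\nu$ be as in Theorem~\ref{th}. Since $|a|=\frac2\pi\int_0^\infty t^{-2}(1-\cos ta)\,\dd t$, Tonelli's theorem and \eqref{eq:main} yield
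\begin{equation*}
	\frac23\,\E\|X\|\le\frac2{\pi\Delta(\nu)}\iint\!\!\int_0^\infty\frac{1-\Re\E e^{it\det(y,z,X)}}{t^2}\,\dd t\,\nu(\dd y)\,\nu(\dd z)\le\E\|X\|.
\end{equation*}
Nonrandom vectors $X$ in $\ell_\infty^3$ show that no other nonnegative mixing measure gives a better constant than $2/3$ for that norm.

\begin{center}
	***
\end{center}

An origin-symmetric convex body is a \emph{zonoid} if its support function has an additive decomposition. Equivalently, it is a limit of finite sums of segments. Applying Theorem~\ref{th} to the support function of a body $D$ gives the following.

\begin{corollary}
For every origin-symmetric convex body $D\subset\R^3$ there is an origin-symmetric zonoid $Z$ such that
\begin{equation*}
	Z\subset D\subset\tfrac32Z.
\end{equation*}
A smaller factor is possible if and only if $D$ is not a linear image of the regular octahedron.
\end{corollary}

\begin{center}
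	***
\end{center}

Lastly, Lemma~\ref{lem:key} has a statistical meaning. For a sample $p_1,\dots,p_k\in\R^2$, let $G(q)$ be the sum, over all $i<j$, of the areas of the triangles with vertices $p_i,p_j,q$. A minimizer of $G$ is called an Oja median of the sample \cite{oja}. One may ask how much is lost by searching only among the sample points. The corresponding question for sums of Euclidean distances was studied by Fekete and Meijer \cite{fm}.

\begin{corollary}
For every finite sample in the plane,
\begin{equation*}
	\min_{1\le i\le k}G(p_i)\le\tfrac32\,\min_{q\in\R^2}G(q),
\end{equation*}
and the constant $3/2$ is the best possible.
\end{corollary}

If the sample is collinear, the left side is $0$. Otherwise, put $\nu:=\sum_i\delta_{(1,p_i)}$, so that $N_\nu(1,q)=4G(q)$, and apply Lemma~\ref{lem:key} to $\ell(s,v):=4s\min_iG(p_i)$. For the four vertices of a unit square, $G$ equals $3/2$ at each vertex and $1$ at the center.

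\end{document}
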